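\documentclass[final,leqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,bm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\mesh}{\mathbb T}
\newcommand{\faces}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bD}{{\bm D}}
\newcommand{\bR}{{\bm R}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bS}{{\bm\Sigma}}
\newcommand{\DG}{{\mathrm{DG}}}

\title[A short proof of a multilevel Schwarz estimate]{A short proof of a multilevel Schwarz estimate for symmetric reaction-diffusion systems}
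\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the two-level and V-cycle bounds $C/(m+C)$ and $C/(m-C)$, for $m>2C$ smoothing steps, stated by Lucero Lorca and Kanschat for interior penalty discretizations of singularly perturbed symmetric reaction-diffusion systems. The setting is a convex polyhedral domain, $C^1$ coefficients, uniform refinement, and cell-wise Schwarz smoothers, either multiplicative or relaxed additive. The proof compares discrete energies directly and needs neither a duality argument nor a stability assumption on the coarse grid correction. The constant $C$ does not depend on the mesh level. It does not depend on the perturbation parameter if the kernel of the reaction matrix is constant on the closed domain. An example shows that this uniformity can fail if the kernel varies.

\smallskip
\noindent
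65N55, 65N30, 65F08
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we give a short and self-contained proof of the multigrid estimate of Lucero Lorca and Kanschat \cite[Theorem 3.4]{LK}. The estimate concerns an interior penalty discontinuous Galerkin (IP-DG) discretization of a reaction-diffusion system, smoothed by solving the full system on each cell. The reaction term carries a factor $1/\varepsilon$, and conservation of mass makes its matrix singular. Components in the kernel, the \emph{inertial subspace}, are governed by diffusion, while the others may be dominated by reaction.

Since the penalty changes with the mesh, the coarse forms are not inherited. The V-cycle analysis of Braess and Hackbusch \cite{BH} was carried over to such forms in \cite{BPX,Duan}, and IP-DG methods for diffusion problems were treated in \cite{GK,BZ,AP}. In \cite{LK}, an abstract theorem with three assumptions is quoted from \cite{Duan}. Stability is derived from a comparison of the forms on two levels, while approximation and smoothing are referred to \cite{AP} and \cite{Bramble}. The framework of \cite{Duan} is also used in the recent work \cite{BM}, and \cite{Wong} shows that an abstract theorem of this kind needs a lower bound on the number of smoothing steps.

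For robustness in $\varepsilon$, the closest earlier result is that of Olshanskii and Reusken \cite{OR}, on conforming elements for a scalar equation with a strictly positive reaction coefficient. Stable decompositions for nonoverlapping Schwarz methods can be found in \cite{FK,DK,LK,AHPS}.

Our proof measures the residual in the inverse of the cell-wise block diagonal of the operator, a device familiar from algebraic multigrid \cite{RS}. This block diagonal contains the entire reaction term, so the smoothing property becomes linear algebra. The approximation property follows by expanding one square: the discrete energy on every mesh is close to a number that does not depend on the mesh. We need no $L^2$ error estimate or duality argument, no stability assumption, and no separate treatment of the inertial subspace. The only results we import are the $H^2$ regularity of the Laplacian and the basic properties of the IP-DG form listed in section \ref{sec:discrete}. The induction over the levels and its constant are due to \cite{Duan}. We write it in bilinear form, so that nonsymmetric cycles are included.

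Our main results are theorem \ref{thm:abstract}, which contains the abstract estimate of \cite{LK} with the same constants, and theorem \ref{thm:main}, which establishes that estimate on convex domains for the multiplicative and the relaxed additive smoother. The stable decomposition with constant $\mathcal O(H^2/h^2)$, the other main result of \cite{LK}, is a by-product (corollary \ref{cor:stable}). The constants are independent of the level for all $C^1$ coefficients. They are independent of $\varepsilon$ if the inertial subspace does not vary in space. Robustness is asserted in \cite{LK} without such a condition, but proposition \ref{prop:example} shows that the estimate is then false with a uniform constant.

Section \ref{sec:model} describes the problem and its discretization, section \ref{sec:prec} contains the convergence proof, and section \ref{sec:example}, which the proof does not use, gives the counterexample.

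\section{Model problem}\label{sec:model}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polyhedral domain with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\cH=L^2(\Omega)^G$, and $\|v\|_{T}^2=(Tv,v)$ if $T$ is symmetric and positive semidefinite. For $f\in\cH$ and $\varepsilon>0$, let $u\in H^1_0(\Omega)^G$ be the weak solution of
\begin{equation}\label{eq:pde}
-\nabla\cdot(\bD\nabla u)+\bR u=f,\qquad \bR=\varepsilon^{-1}\bS .
\end{equation}
Here $\bD=\operatorname{diag}(\eta_1,\dots,\eta_G)$, and $\bS$ is the symmetric matrix with
\[
\xi^\intercal\bS\xi=\sum_{g<g'}\sigma_{gg'}(\xi_g-\xi_{g'})^2 .
\]
The coefficients belong to $C^1(\overline\Omega)$ and satisfy $\eta_g>0$ and $\sigma_{gg'}\ge0$ on $\overline\Omega$.

The reaction term enters our constants through the single number
\begin{equation}\label{eq:mu}
\mu=\max_{1\le i\le d}\ \max_{\overline\Omega}\ \bigl|\bW^{-1/2}(\partial_i\bW)\bW^{-1/2}\bigr|,
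\qquad \bW=\bm I+\bR,
\end{equation}
where $|\cdot|$ is the spectral norm. It is finite for every $\varepsilon$, and zero if $\bS$ is constant.

If $\ker\bS(x)$ is the same for all $x\in\overline\Omega$, then $\mu$ is bounded independently of $\varepsilon$. Indeed, $\partial_i\bS$ then vanishes on the kernel, and $\bS$ is uniformly positive on its orthogonal complement. Hence $\pm\partial_i\bS\le\mu_0\bS$ for some $\mu_0$, and $\mu\le\mu_0$. For example, if each $\sigma_{gg'}$ is either identically zero or positive on $\overline\Omega$, we can take $\mu_0=\max|\nabla\log\sigma_{gg'}|$ over the positive ones, whatever their relative sizes.

In sections \ref{sec:model} and \ref{sec:prec}, the letter $c$ denotes constants that depend only on $\Omega$, $\bD$, the polynomial degree, the penalty parameter, the regularity of the meshes, and an upper bound for $\mu$. By \eqref{eq:mu}, $|\partial_i\log(\xi^\intercal\bW\xi)|\le\mu$ for $\xi\ne0$. Integration along segments gives
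\begin{equation}\label{eq:comparable}
\bW(x)\le c\,\bW(x')\qquad\forall x,x'\in\Omega .
\end{equation}

\begin{lem}[Regularity]\label{lem:reg}
The solution of \eqref{eq:pde} satisfies
\[
\|u\|_{H^2}^2+\sum_{i}\|\partial_iu\|_{\bW}^2\le c\|f\|^2 .
\]
\end{lem}

\begin{proof}
Testing with $u$ gives $\|\nabla u\|+\|u\|_{\bW}\le c\|f\|$. Therefore
\[
-\bD\Delta u+\bW u=\tilde f:=f+u+\sum_i(\partial_i\bD)\partial_iu,
\qquad\|\tilde f\|\le c\|f\| .
\]
On a bounded convex domain, $u\in H_0^1$ and $\Delta u\in L^2$ imply $u\in H^2$ and $\|u\|_{H^2}\le c\|\Delta u\|$; see \cite[Theorem 3.2.1.2]{Grisvard}. We test with $-\Delta u$ and integrate by parts, using $\bW u\in H^1_0(\Omega)^G$:
\begin{align*}
\|\Delta u\|_{\bD}^2+\sum_i\|\partial_iu\|_{\bW}^2
&=-(\tilde f,\Delta u)-\sum_i\bigl((\partial_i\bW)u,\partial_iu\bigr)\\
&\le\|\tilde f\|\,\|\Delta u\|+\mu\|u\|_{\bW}\sum_i\|\partial_iu\|_{\bW}.
\end{align*}
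Young's inequality concludes the proof.
\end{proof}

\subsection{Discrete problem}\label{sec:discrete}

Let $\mesh_h$ be a shape regular, locally quasi-uniform mesh of quadrilaterals or hexahedra $\kappa$, with diameters $h_\kappa\le h_{\max}$. Hanging nodes are allowed. The space $V_h\subset\cH$ consists of the functions whose components are mapped $\mathbb Q_p$ polynomials on each cell, $p\ge1$, and $\cQ_h$ is the $L^2$-projection onto $V_h$. On the set $\faces_h$ of faces, $[v]$ and $\{v\}$ denote the jump and the arithmetic mean; on $\Gamma$, both are the trace. The symmetric IP-DG form is
\begin{multline*}
a_h(v,w)=\int_{\mesh_h}\bD\nabla v\cdot\nabla w\,dx
+\int_{\faces_h}\frac{\delta_F}{h_F}\,\bD[v]\cdot[w]\,ds\\
-\int_{\faces_h}\bigl(\{\bD\partial_nv\}\cdot[w]+[v]\cdot\{\bD\partial_nw\}\bigr)\,ds .
\end{multline*}
Here $h_F$ is the smallest diameter of a cell adjacent to the face $F$, and $\delta_F\in[\delta_{\mathrm{IP}},2\delta_{\mathrm{IP}}]$ with $\delta_{\mathrm{IP}}$ fixed and sufficiently large.\footnote{The face terms have the usual consistent normalization, which is that of \cite[(7)]{LK}.} We set
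\[
\cA_h(v,w)=a_h(v,w)+(\bR v,w),
\]
and write $\cA_h$ also for the operator on $V_h$ that represents this form in $\cH$.

We use four standard facts about the diffusion form; see \cite{Arnold,ABCM} and \cite[Chapters 1 and 4]{DE}. Their constants do not involve $\bR$. Equip $\widetilde V_h=V_h+(H^2\cap H^1_0)^G$ with the norm
\[
\|v\|_\DG^2=\int_{\mesh_h}|\nabla v|^2dx+\int_{\faces_h}\bigl(h_F^{-1}|[v]|^2+h_F|\{\partial_nv\}|^2\bigr)ds .
\]
The first fact is continuity and coercivity:
\begin{equation}\label{eq:coercive}
|a_h(v,w)|\le c\|v\|_\DG\|w\|_\DG\ \text{ on }\widetilde V_h,
\qquad \|v\|_\DG^2\le c\,a_h(v,v)\ \text{ on }V_h .
\end{equation}
The second is consistency. For the solution $u$ of \eqref{eq:pde}, it gives
\begin{equation}\label{eq:consistent}
\cA_h(u,v)=(f,v)\qquad\forall v\in\widetilde V_h .
\end{equation}
The third is polynomial approximation. For $w\in(H^2\cap H^1_0)^G$,
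\begin{equation}\label{eq:interp}
\|w-\cQ_hw\|\le ch_{\max}\|\nabla w\|,\qquad
\|w-\cQ_hw\|_\DG\le ch_{\max}\|w\|_{H^2}.
\end{equation}
The fourth follows from \eqref{eq:coercive} by scaling. If $v\in V_h$ is supported in one cell $\kappa$, then
\begin{equation}\label{eq:local}
c^{-1}h_\kappa^{-2}\|v\|^2\le a_h(v,v)\le c\,h_\kappa^{-2}\|v\|^2 .
\end{equation}

\section{Preconditioners}\label{sec:prec}

We prove one inequality for the smoothers and one for the coarse grid correction, and then combine them.

\subsection{Schwarz smoothers}\label{sec:smoothers}

Number the cells in any order, and split $\cA_h=\cL+\cJ+\cL^\intercal$ into its strictly lower, diagonal and strictly upper parts, with one block per cell. Thus $\|v\|_\cJ^2=\sum_\kappa\|v_\kappa\|_{\cA_h}^2$, where $v_\kappa$ equals $v$ on $\kappa$ and zero elsewhere. Let every cell have at most $\rho-1$ face neighbors. Only neighbors are coupled, so the Cauchy-Schwarz inequality gives
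\begin{equation}\label{eq:neighbors}
|(Tv,w)|\le\rho\|v\|_\cJ\|w\|_\cJ\qquad\text{for }T=\cA_h\text{ and }T=\cJ+\cL .
\end{equation}
The additive and multiplicative Schwarz smoothers are
\[
\cB_{\mathrm{ad}}=\alpha\cJ^{-1},\qquad \cB_{\mathrm{mu}}=(\cJ+\cL)^{-1},
\]
with a fixed relaxation parameter $0<\alpha<2/\rho$.\footnote{A relaxation parameter is also introduced for the analysis in \cite[Lemma 3.5]{LK}. The smoothing property needs one: on Cartesian meshes, a checkerboard change of signs shows that the spectrum of $\cI-\cJ^{-1}\cA_h$ is symmetric about zero, so it approaches $-1$ under refinement.} We measure residuals by
\begin{equation}\label{eq:resnorm}
|v|_h=\|\cA_hv\|_{\cJ^{-1}} .
\end{equation}

For a smoother $\cB$, let $\cK=\cI-\cB\cA_h$, and let $\cK^*$ be its adjoint with respect to $\cA_h(\cdot,\cdot)$. The energy removed by one step is
\[
q(v)=\|v\|_{\cA_h}^2-\|\cK v\|_{\cA_h}^2 .
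\]
We need the smoothing property in the form
\begin{equation}\label{eq:smoothing}
m\,|\cK^mv|_h^2\le C_R\min\Bigl\{\|v\|_{\cA_h}^2-\|\cK^mv\|_{\cA_h}^2,\ \tfrac12\|v\|_{\cA_h}^2\Bigr\}
\qquad\forall v\in V_h,\ m\ge1 .
\end{equation}

\begin{lem}\label{lem:selfadjoint}
Let $|\cdot|_h$ be any norm on $V_h$. If $\cK=\cK^*$ and $|v|_h^2\le C_R\,q(v)$ for all $v$, then \eqref{eq:smoothing} holds with the same $C_R$.
\end{lem}

\begin{proof}
Since $q\ge0$, the eigenvalues $s$ of $\cK^2$ lie in $[0,1]$. Expand $q(\cK^mv)$ in eigenvectors and use
\[
ms^m(1-s)\le(1-s)\sum_{j<m}s^j=1-s^m,\qquad
ms^m(1-s)\le m(1-s)e^{-m(1-s)}\le\tfrac12 .\qedhere
\]
\end{proof}

\begin{lem}[Smoothing]\label{lem:smoothing}
For both smoothers, $\cK$ and $\cK^*$ satisfy \eqref{eq:smoothing} in the norm \eqref{eq:resnorm}, with $C_R$ depending only on $\rho$ and $\alpha$.
\end{lem}

\begin{proof}
Let $y=v-\cK v=\cB\cA_hv$, so that $q(v)=2(\cA_hv,y)-(\cA_hy,y)$. For the additive smoother, \eqref{eq:neighbors} gives $q(v)\ge(2\alpha-\rho\alpha^2)|v|_h^2$, and lemma \ref{lem:selfadjoint} applies.

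For the multiplicative smoother, $\cK^*$ is the sweep in reverse order, so it suffices to treat $\cK$. From $\cA_hv=(\cJ+\cL)y$ we obtain $q(v)=\|y\|_\cJ^2$. Hence, by \eqref{eq:neighbors},
\begin{equation}\label{eq:sweep}
|v|_h\le\rho\,q(v)^{1/2},\qquad
\|y\|_{\cA_h}^2\le|y|_h\|y\|_\cJ\le\rho\,q(y)^{1/2}q(v)^{1/2}.
\end{equation}
Put $v_j=\cK^jv$ and $y_j=\cK^jy=v_j-v_{j+1}$. With all sums over $0\le j<m$, let
\[
X^2=\sum q(v_j)=\|v\|_{\cA_h}^2-\|v_m\|_{\cA_h}^2,\qquad Y^2=\sum(j+1)^2q(y_j).
\]
Since $q(y_j)=\|y_j\|_{\cA_h}^2-\|y_{j+1}\|_{\cA_h}^2$, summation by parts and \eqref{eq:sweep} give
\[
Y^2\le\sum(2j+1)\|y_j\|_{\cA_h}^2\le2\rho XY .
\]
Now apply the norm $q^{1/2}$ to the telescoping sum $mv_m=\sum\bigl(v_j-(j+1)y_j\bigr)$:
\[
m\,q(v_m)^{1/2}\le\sqrt m\,(X+Y)\le\sqrt m\,(1+2\rho)X .
\]
By \eqref{eq:sweep} and $X\le\|v\|_{\cA_h}$, this proves \eqref{eq:smoothing} with $C_R=2\rho^2(1+2\rho)^2$.
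\end{proof}

The weights in $Y$ imitate the time-weighted energy estimates for parabolic equations \cite{Thomee}. Other approaches to nonsymmetric smoothers are found in \cite{EZ,Neuss}.

\subsection{Coarse grid correction}

The next lemma is the key step. Its point is that the number $(f,u)+2(\bR z,u)$ does not depend on the mesh, and that no smoothness of $z$ is needed.

\begin{lem}[Discrete energy]\label{lem:energy}
Let $f,z\in\cH$, let $u$ solve \eqref{eq:pde}, and let $u_h\in V_h$ solve $\cA_h(u_h,v)=(f+\bR z,v)$ for all $v\in V_h$. Then
\[
\Bigl|\,\|u_h\|_{\cA_h}^2-(f,u)-2(\bR z,u)\Bigr|\le c\bigl(h_{\max}^2\|f\|^2+\|z\|_\bR^2\bigr).
\]
\end{lem}

\begin{proof}
Let $\bar u=\cQ_hu$ and $e=u-\bar u$, and let $\bW_0$ be the value of $\bW$ at some point of $\Omega$. Since $\cQ_h$ commutes with constant matrices, \eqref{eq:comparable} and \eqref{eq:interp} give
\[
\|e\|_\bR\le c\|\bW_0^{1/2}e\|\le ch_{\max}\|\nabla(\bW_0^{1/2}u)\|\le ch_{\max}\sum_i\|\partial_iu\|_\bW .
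\]
With \eqref{eq:interp} and lemma \ref{lem:reg}, we conclude that
\begin{equation}\label{eq:e}
\|e\|_\DG+\|e\|_\bR\le ch_{\max}\|f\| .
\end{equation}
By \eqref{eq:consistent}, the function $y=u_h-\bar u\in V_h$ satisfies
\[
\cA_h(y,v)=\cA_h(e,v)+(\bR z,v)\qquad\forall v\in V_h .
\]
Taking $v=y$ and using \eqref{eq:coercive} and \eqref{eq:e} gives $\|y\|_{\cA_h}\le c(h_{\max}\|f\|+\|z\|_\bR)$. Taking $v=\bar u$ and using $\cA_h(u,u)=(f,u)$ gives
\begin{align*}
\|u_h\|_{\cA_h}^2&=\cA_h(\bar u,\bar u)+2\cA_h(e,\bar u)+2(\bR z,\bar u)+\|y\|_{\cA_h}^2\\
&=(f,u)+2(\bR z,u)-\cA_h(e,e)-2(\bR z,e)+\|y\|_{\cA_h}^2 .
\end{align*}
The last three terms have the required size by \eqref{eq:coercive}, \eqref{eq:e} and the bound for $y$.
\end{proof}

Now let $\mesh_h$ be a refinement of a mesh $\mesh_H$ of the same kind, with $V_H\subset V_h$. Let $H$ be the largest cell diameter in $\mesh_H$ and $h$ the smallest in $\mesh_h$. Define $\cP_H\colon V_h\to V_H$ by $\cA_H(\cP_Hv,w)=\cA_h(v,w)$ for all $w\in V_H$. Then
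\begin{equation}\label{eq:difference}
\cA_h(v-\cP_Hv,w)=\cA_h(v,w)-\cA_H(\cP_Hv,\cP_Hw)\qquad\forall v,w\in V_h .
\end{equation}

\begin{lem}[Approximation]\label{lem:approx}
For all $v\in V_h$,
\[
|\cA_h(v-\cP_Hv,v)|\le c\,\frac{H^2}{h^2}\,|v|_h^2 .
\]
\end{lem}

\begin{proof}
Define $z\in V_h$ by
\[
(H^{-2}z+\bR z,w)=\cA_h(v,w)\qquad\forall w\in V_h,
\]
and let $Z^2=H^{-2}\|z\|^2+\|z\|_\bR^2$. With $f=H^{-2}z$, the functions $v$ and $\cP_Hv$ are the discrete solutions of lemma \ref{lem:energy} on $\mesh_h$ and $\mesh_H$. Their energies thus lie within $cZ^2$ of the same number, and \eqref{eq:difference} gives $|\cA_h(v-\cP_Hv,v)|\le cZ^2$.

The reaction term does not couple cells, so \eqref{eq:local} implies $\|z\|_\cJ^2\le ch^{-2}\|z\|^2+\|z\|_\bR^2$. Hence
\[
Z^2=\cA_h(v,z)\le|v|_h\|z\|_\cJ\le c\,\frac Hh\,|v|_h\,Z .\qedhere
\]
\end{proof}

The following consequence is not needed for the V-cycle. For $\bS=0$, it is \cite[Lemma 3.2]{LK}.

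\begin{cor}[Stable decomposition]\label{cor:stable}
For every $v\in V_h$ there is $v_0\in V_H$ with
\[
\|v_0\|_{\cA_H}^2+\sum_\kappa\|(v-v_0)_\kappa\|_{\cA_h}^2\le C_V\|v\|_{\cA_h}^2,\qquad C_V=c\,\frac{H^2}{h^2},
\]
where $c$ depends on $\varepsilon$ and $\bS$ only through an upper bound for $\mu$.
\end{cor}

\begin{proof}
The additive Schwarz operator $\cP_{\mathrm{ad}}=\cP_H+\cJ^{-1}\cA_h$ is self-adjoint with respect to $\cA_h(\cdot,\cdot)$, and lemma \ref{lem:approx} gives $\|w\|_{\cA_h}^2\le C_V\cA_h(\cP_{\mathrm{ad}}w,w)$. Take $w=\cP_{\mathrm{ad}}^{-1}v$ and $v_0=\cP_Hw$. Then $\|v_0\|_{\cA_H}^2+\|v-v_0\|_\cJ^2=\cA_h(w,v)\le C_V\|v\|_{\cA_h}^2$.
\end{proof}

\subsection{Multigrid V-cycle preconditioner}\label{sec:multigrid}

Starting from a mesh $\mesh_0$, let $\mesh_\ell$ arise by dividing each cell of $\mesh_{\ell-1}$ regularly into $2^d$ cells. We replace the index $h$ by $\ell$. The spaces $V_\ell$ are nested, all cell diameters on level $\ell$ are comparable to $h_\ell=2^{-\ell}$ with constants depending on $\mesh_0$, and one $\rho$ serves for all levels. We write $\cP_{\ell-1}\colon V_\ell\to V_{\ell-1}$ for $\cP_H$.

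The preconditioners are defined recursively, with $\cM_0=\cA_0^{-1}$. To compute $x=\cM_\ell g$, start from $x=0$ and
\begin{enumerate}
\item apply $m$ times the update $x\leftarrow x+\cB_\ell(g-\cA_\ell x)$;
\item set $x\leftarrow x+\cM_{\ell-1}\cQ_{\ell-1}(g-\cA_\ell x)$;
\item repeat the first step.
\end{enumerate}
The two-level method uses $\cA_{\ell-1}^{-1}$ in place of $\cM_{\ell-1}$. Since $\cQ_{\ell-1}\cA_\ell=\cA_{\ell-1}\cP_{\ell-1}$, the error operators $\cE_\ell=\cI-\cM_\ell\cA_\ell$ satisfy $\cE_0=0$ and
\begin{equation}\label{eq:recursion}
\cE_\ell=\cK_\ell^m\bigl(\cI-\cP_{\ell-1}+\cE_{\ell-1}\cP_{\ell-1}\bigr)\cK_\ell^m ,
\end{equation}
with $\cE_{\ell-1}$ replaced by zero for the two-level method.

The next theorem holds for any nested finite-dimensional spaces with symmetric positive definite forms $\cA_\ell$, any smoothers, and any norms $|\cdot|_\ell$ induced by inner products. It uses two assumptions.

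\begin{assumption}[Approximation property]\label{ass:approx}
For all $\ell\ge1$ and $v\in V_\ell$,
\[
|\cA_\ell(v-\cP_{\ell-1}v,v)|\le C_1|v|_\ell^2 .
\]
\end{assumption}

\begin{assumption}[Smoothing property]\label{ass:smooth}
For all $\ell\ge1$, the operators $\cK_\ell$ and $\cK_\ell^*$ satisfy \eqref{eq:smoothing} in the norm $|\cdot|_\ell$, with a common constant $C_R$.
\end{assumption}

\begin{thm}\label{thm:abstract}
Under assumptions \ref{ass:approx} and \ref{ass:smooth}, let $C=C_1C_R$ and $m>2C$. Then, for all $\ell$ and all $v,v'\in V_\ell$,
\begin{equation}\label{eq:main}
|\cA_\ell(\cE_\ell v,v')|\le c_{\mathrm{MG}}\|v\|_{\cA_\ell}\|v'\|_{\cA_\ell},
\end{equation}
where $c_{\mathrm{MG}}=C/(m+C)$ for the two-level method and $c_{\mathrm{MG}}=C/(m-C)$ for the V-cycle.
\end{thm}

\begin{proof}
Suppose that $\cE_{\ell-1}$ has energy norm at most $\delta$. Write $\cP=\cP_{\ell-1}$, $w=\cK_\ell^mv$ and $w'=(\cK_\ell^*)^mv'$. By \eqref{eq:recursion},
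\begin{equation}\label{eq:split}
\cA_\ell(\cE_\ell v,v')=\cA_\ell(w-\cP w,w')+\cA_{\ell-1}(\cE_{\ell-1}\cP w,\cP w').
\end{equation}
The first term is symmetric in $w$ and $w'$ by \eqref{eq:difference}, so assumption \ref{ass:approx} bounds its modulus by $C_1|w|_\ell|w'|_\ell$. The Cauchy-Schwarz inequality now gives $|\cA_\ell(\cE_\ell v,v')|\le N(w)N(w')$, where
\[
N(w)^2:=C_1|w|_\ell^2+\delta\|\cP w\|_{\cA_{\ell-1}}^2\le(1+\delta)C_1|w|_\ell^2+\delta\|w\|_{\cA_\ell}^2 .
\]
The last inequality uses \eqref{eq:difference} and assumption \ref{ass:approx} once more.

For the two-level method, $\delta=0$, and \eqref{eq:smoothing} gives $N(w)^2\le\frac{C}{2m}\|v\|_{\cA_\ell}^2\le\frac{C}{m+C}\|v\|_{\cA_\ell}^2$. For the V-cycle, take $\delta=C/(m-C)$. Then $(1+\delta)C/m=\delta$, and \eqref{eq:smoothing} gives
\[
N(w)^2\le\delta\bigl(\|v\|_{\cA_\ell}^2-\|w\|_{\cA_\ell}^2\bigr)+\delta\|w\|_{\cA_\ell}^2=\delta\|v\|_{\cA_\ell}^2 .
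\]
The same bounds hold for $w'$ and $v'$. This proves the two-level estimate, and the V-cycle estimate follows by induction from $\cE_0=0$.
\end{proof}

Theorem 3.4 of \cite{LK} is the case $v'=v$ and $|v|_\ell^2=\|\cA_\ell v\|^2/\Lambda_\ell$, where $\Lambda_\ell$ is the largest eigenvalue of $\cA_\ell$. Its regularity-approximation assumption is then assumption \ref{ass:approx}. Its smoothing assumption, applied to $\cA_\ell v$, reads $|v|_\ell^2\le C_R\,q(v)$, and gives assumption \ref{ass:smooth} by lemma \ref{lem:selfadjoint}. Its stability assumption is not needed.\footnote{Two conventions are implicit in the abstract statement in \cite{LK}, which is false without them. First, the approximation assumption is two-sided. Otherwise, $V_0=V_1=\mathbb R$, $\cA_0=1$, $\cA_1=2$, $\cK_1=\frac12$ would admit arbitrarily small $C_1$. Second, the smoothing assumption, written there with $\cI-\cK_\ell^2$, presupposes $\cK_\ell=\cK_\ell^*$. Otherwise, it would admit any skew-adjoint $\cK_\ell$, however large.}

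That choice of norm cannot give a constant $C_1$ independent of $\varepsilon$. Take $G=2$, $\bD=\bm I$, $\sigma_{12}=1$, and $v=(\varphi,\varphi)\ne0$ with $\cP_{\ell-1}v=0$. Neither $\cA_\ell v$ nor $\cP_{\ell-1}v$ depends on $\varepsilon$, whereas $\Lambda_\ell\ge2/\varepsilon$. We therefore apply the theorem with the norm \eqref{eq:resnorm}.

\begin{thm}\label{thm:main}
Consider the problem of section \ref{sec:model} on the meshes $\mesh_\ell$. Let the smoother be $\cB_{\mathrm{mu}}$, with any ordering of the cells, or $\cB_{\mathrm{ad}}$, with fixed $0<\alpha<2/\rho$. There is a constant $C$ such that, for all $m>2C$ and all levels, \eqref{eq:main} holds with
\[
c_{\mathrm{MG}}=\frac{C}{m+C}\quad\text{(two-level method)},\qquad
c_{\mathrm{MG}}=\frac{C}{m-C}\quad\text{(V-cycle)}.
\]
The constant $C$ depends on $\varepsilon$ and $\bS$ only through an upper bound for $\mu$. In particular, it is independent of $\varepsilon$ if $\ker\bS(x)$ is the same for all $x\in\overline\Omega$.
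\end{thm}

\begin{proof}
The ratio $H/h$ for consecutive levels is bounded, so lemma \ref{lem:approx} gives assumption \ref{ass:approx}. Lemma \ref{lem:smoothing} gives assumption \ref{ass:smooth}.
\end{proof}

\section{Space dependent reaction matrix}\label{sec:example}

The constant matrices in the experiments of \cite[\S4.2, \S4.3]{LK} have $\mu=0$, for any contrast between the groups. In \cite[\S4.4]{LK} the kernel varies in space, and theorem \ref{thm:main} yields a level-independent bound only for each fixed $\varepsilon$. We now show that smoothness and nonnegativity of the coefficients alone do not give a uniform constant.

\begin{prop}\label{prop:example}
Let $G=2$ and let the smoother be $\cB_{\mathrm{ad}}$. There is a nonnegative $\sigma_{12}\in C^\infty(\overline\Omega)$ for which neither estimate of theorem \ref{thm:main} holds with a constant $C$ independent of $\varepsilon$.
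\end{prop}

\begin{proof}
We use the classical fact that points have zero capacity for $d\ge2$. Let $\{x_k\}$ be dense in $\Omega$. Choose nonnegative $\psi_k\in H^1(\Omega)$, equal to one on an open ball $B_k\subset\Omega$ around $x_k$, with $\sum_k\|\psi_k\|_{H^1}<|\Omega|^{1/2}$. Then
\[
\varphi=\operatorname{dist}(\cdot,\Gamma)\,\max\Bigl\{0,1-\sum_k\psi_k\Bigr\}\in H^1_0(\Omega)
\]
is nonzero and vanishes almost everywhere on the dense open set $U=\bigcup_kB_k$. Let $\sigma_{12}\in C^\infty(\mathbb R^d)$ be positive on $U$ and zero elsewhere. Put $f=(\varphi,-\varphi)$, so that $\bR f=0$, and define
\[
u_\ell=\cA_\ell^{-1}\cQ_\ell f,\qquad
s_\ell=\|u_\ell\|_{\cA_\ell}^2=\sup_{0\ne v\in V_\ell}\frac{(f,v)^2}{\cA_\ell(v,v)} .
\]

For fixed $\varepsilon$, lemma \ref{lem:energy} with $z=0$ shows that $s_\ell\to(f,u)$ as $\ell\to\infty$. Testing \eqref{eq:pde} with $f$ gives $(f,u)\ge\|f\|^4/(\bD\nabla f,\nabla f)$, a positive bound independent of $\varepsilon$. For fixed $\ell$, the density of $U$ and the finite dimension of $V_\ell$ give
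\[
(f,v)^2\le c_\ell\int_\Omega\sigma_{12}(v_1-v_2)^2dx\le c_\ell\,\varepsilon\,\cA_\ell(v,v)\qquad\forall v\in V_\ell,
\]
so $s_\ell\to0$ as $\varepsilon\to0$. Hence the sequence $(s_\ell)$ does not converge uniformly in $\varepsilon$.

Suppose now that one of the two estimates holds with $C$ independent of $\varepsilon$. For the rest of the proof, $c$ is independent of $\varepsilon$, $\ell$ and $m$. On $V_{\ell-1}$, the forms $\cA_\ell$ and $\cA_{\ell-1}$ differ only in their penalty weights, which are comparable. By \eqref{eq:coercive}, $\cA_\ell\le c\cA_{\ell-1}$ as forms on $V_{\ell-1}$, and therefore $\|\cP_{\ell-1}v\|_{\cA_{\ell-1}}\le c\|v\|_{\cA_\ell}$. Thus the form $b(v,w)=\cA_\ell(v-\cP_{\ell-1}v,w)$ is uniformly bounded in the energy norm. Since $\cK_\ell$ is a self-adjoint contraction, \eqref{eq:split} gives in either case
\[
|b(\cK_\ell^mv,\cK_\ell^mv)|\le\frac cm\|v\|_{\cA_\ell}^2\qquad\text{for }m>2C .
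\]
The discrete Friedrichs inequality $\|v\|\le c\|v\|_\DG$ (see \cite{Arnold,DE}) gives $\|u_\ell\|_{\cA_\ell}\le c$. By \eqref{eq:neighbors} and \eqref{eq:local},
\[
\|u_\ell-\cK_\ell^mu_\ell\|_{\cA_\ell}\le m\|u_\ell-\cK_\ell u_\ell\|_{\cA_\ell}\le cm\|\cQ_\ell f\|_{\cJ^{-1}}\le cmh_\ell .
\]
Because $\cP_{\ell-1}u_\ell=u_{\ell-1}$, it follows that
\[
|s_\ell-s_{\ell-1}|=|b(u_\ell,u_\ell)|\le c\bigl(m^{-1}+mh_\ell\bigr).
\]
For large $\ell$, choose $m=\lceil2^{\ell/2}\rceil$. Then $|s_\ell-s_{\ell-1}|\le c\,2^{-\ell/2}$, so $(s_\ell)$ converges uniformly in $\varepsilon$. This is a contradiction.
\end{proof}

The proposition concerns the rates $C/(m\pm C)$. We make no claim about weaker bounds that might be uniform in $\varepsilon$ when the kernel varies.

\section{Conclusions}

With residuals measured by the cell-wise block diagonal, the multigrid estimate of \cite{LK} follows from an algebraic smoothing inequality and one energy identity, and the same identity gives the stable decomposition. On convex domains, for multiplicative or relaxed additive smoothing with sufficiently many steps, the bounds are independent of the level. They are also independent of $\varepsilon$ when the inertial subspace is fixed, and some condition on the reaction matrix is necessary for this.

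\end{document}
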